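# Wasserstein Profile Inference in High Dimensions: The Critical Radius and a Wilks Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to size a Wasserstein ambiguity set is to make it just large enough to contain a distribution under which the true parameter is optimal. The limit theory behind this rule keeps the dimension fixed. We determine the required radius for linear regression with Gaussian features when the dimension is proportional to the sample size. For convex losses and every Wasserstein order in $[1,2]$, it is the value of a concave-convex problem in three scalar variables. For least squares, we find that the fixed-dimensional law retains its center and shape, for every covariance and dimension, as long as the effective dimension stays a fraction below the sample size. Only its spread changes, by an explicit factor that makes the classical rule conservative. For the other smooth symmetric losses in a broad class, the same rule can have coverage tending to zero. Finally, we locate the sharp threshold above which the radius that minimizes the least squares estimation error also covers the true parameter.

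## 1 Introduction

Let $\widehat{\mathbb P}_n$ be the empirical distribution of $n$ samples $(x_i,y_i)$ from the linear model $Y=\theta_0^\top X+Z$, with $\theta_0\in\mathbb R^d$. The Wasserstein distributionally robust estimator (DRE) solves

$$\min_{\theta\in\mathbb R^d}\ \sup_{\mathbb Q:\,W_p(\mathbb Q,\widehat{\mathbb P}_n)\le\varepsilon}\ \mathbb E_{\mathbb Q}\,L(Y-\theta^\top X).\tag{1}$$

Here $W_p$ is the infimum of $\mathbb E\|X_1-X_2\|^p$ over couplings that leave the label unchanged. Aolaritei, Shafiee and Dörfler [1] set $\varepsilon=\varepsilon_0/n^{p/2}$, compute the error of (1) as $d/n\to\rho$, and choose $\varepsilon_0$ to minimize that error.

We ask what such an ambiguity set contains. It is too small to contain the data-generating distribution. Does it at least contain a distribution under which $\theta_0$ is the best parameter? If so, we say that the radius *covers* $\theta_0$. The threshold for coverage is

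$$R_n:=\inf\Big\{W_p(\mathbb Q,\widehat{\mathbb P}_n):\ \theta_0\in\arg\min_\theta\mathbb E_{\mathbb Q}\,L(Y-\theta^\top X)\Big\}.\tag{2}$$

Three lines of earlier work bear on this quantity.

- **Wasserstein profile inference.** Blanchet, Kang and Murthy [2] introduced $R_n$ as the robust Wasserstein profile and proposed its quantiles as radii; see also [3, 4]. For fixed $d$, $p=2$, smooth $L$, $X\sim\mathcal N(0,I/d)$ and $\|\theta_0\|^2=\sigma^2d$, their limit law for $nR_n$ becomes
$$\varepsilon^{\rm cl}\,\frac{\chi^2_d}{d},\qquad \varepsilon^{\rm cl}:=\frac{\mathbb E L'(Z)^2}{\mathbb E L'(Z)^2+\sigma^2\,\mathbb E L''(Z)^2}.\tag{3}$$
We call the choice of a quantile of the fixed-dimensional law the *classical rule*. For large $d$, [2, Theorem 7] gives an upper bound for the $\ell_\infty$ cost. We know of no earlier exact limit when $d$ is comparable to $n$.

- **Wilks' theorem in high dimensions.** Fixed-dimensional calibrations usually fail in this regime. The logistic likelihood ratio is inflated by a factor depending on $\rho$ [12], and empirical likelihood breaks down once $\rho>1/2$ [15].

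- **Backward error.** Waldén, Karlson and Sun [16] found the smallest perturbation of a design matrix that turns a given vector into a least squares solution. Their formula turns out to compute $R_n$ for the squared loss.

Unless stated otherwise, we work under the following version of the setting of [1].

**Assumption 1.1** (High-dimensional asymptotics).

1. The $x_i$ are i.i.d. $\mathcal N(0,I/d)$ and independent of the i.i.d. noise values $z_i$.
2. $\|\theta_0\|^2=\sigma^2d$ with $\sigma>0$, and $d/n\to\rho\in(0,\infty)$.
3. $p\in[1,2]$ and $\mathbb E|Z|^p<\infty$. The loss is convex and not identically zero, with $0=L(0)\le L(u)\le C(1+|u|^p)$.

**Contributions.**

1) **Critical radius.** We compute the limit of $n^{p/2}R_n$, without any smoothness assumption on the loss (Theorem 4.1).

2) **A dimension-free Wilks theorem.** For least squares, we obtain the exact law of $R_n$ and a single approximation that covers fixed, proportional and arbitrarily large $d$, with any covariance (Theorem 4.2). Among isotropic feature distributions, the Gaussian requires the largest limiting radius (Proposition 4.5).

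3) **Undercoverage for other losses.** For every non-quadratic even $C^2$ loss whose curvature attains its maximum, and every $\rho$, there is a model in which the classical rule has vanishing coverage (Theorem 4.6).

4) **Coverage of the tuned radius.** For least squares, the error-minimizing radius covers $\theta_0$ above an explicit value of $\rho$ in $(1/2,1)$, and fails to cover it below that value (Corollary 5.1).

**Paper organization.** Section 2 prepares a Gaussian comparison lemma, and Section 3 reformulates (2). Section 4 states the main results. Section 5 compares the critical and tuned radii, and Section 6 lists open questions. The proofs are in the Appendix.

**Notation.** The design matrix $A$ has rows $x_i^\top$, and $y=A\theta_0+z$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $t_\pm=\max(\pm t,0)$. The variables $G_0,G$ are standard normal, independent of each other and of $Z$. Constants $c,C>0$ may change from line to line. We abbreviate "with probability approaching one" as w.p.a. 1.

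## 2 Convex Gaussian Minimax Theorem

**Fact 2.1** (CGMT [14]). Let $\Gamma,g,h$ have independent standard normal entries. Let $\Psi$ be continuous and convex-concave on a product of compact convex sets. Over these sets, define

$$\mathrm{PO}=\min_\zeta\max_u\ u^\top\Gamma\zeta+\Psi(\zeta,u),\qquad \mathrm{AO}=\min_\zeta\max_u\ \|\zeta\|g^\top u+\|u\|h^\top\zeta+\Psi(\zeta,u).$$

Then $\Pr(\mathrm{PO}<t)\le2\Pr(\mathrm{AO}\le t)$ and $\Pr(\mathrm{PO}>t)\le2\Pr(\mathrm{AO}\ge t)$ for all $t$.

We use the following consequence, a variant of arguments in [9, 13]. Let $\omega,\omega_1,\omega_2,\dots$ be i.i.d. and independent of $G$. Let $f(v;\omega)\in[-\infty,\infty)$ be measurable, and concave and upper semicontinuous in $v$. With $V$ ranging over square integrable functions of $(\omega,G)$, set

$$\mathcal M_f(b):=\sup\{\mathbb Ef(V;\omega):\ \|V-bG\|_2\le\sqrt\rho\,b\}.$$

**Lemma 2.2** (Norm-constrained concave programs). Suppose $f\le\xi+\sqrt\xi\,|v|$ for an integrable $\xi(\omega)\ge0$.

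(i) For $b>0$,
$$\mathcal M_f(b)=\inf_{\tau>0}\Big\{\frac{\rho b\tau}2+\mathbb E\sup_v\Big[f(v;\omega)-\frac{\tau(v-bG)^2}{2b}\Big]\Big\}.$$

(ii) Suppose also that $f\ge-\xi-Cv^2$. Let $g_i$ be i.i.d. $\mathcal N(0,I_k)$, independent of the $\omega_i$, with $k/n\to\rho$. For every $a\ge0$,
$$\max_{\|\zeta\|\le a}\frac1n\sum_{i=1}^nf(g_i^\top\zeta;\omega_i)\ \xrightarrow{P}\ \sup_{0\le b\le a}\mathcal M_f(b).$$

## 3 The Wasserstein Profile

### 3.1 General Losses

Rotate $\theta_0$ onto the first axis, and write $\sqrt d\,x_i=(g_{0i},g_i)\in\mathbb R\times\mathbb R^{d-1}$ and $\omega_i=(g_{0i},z_i)$. In the dual of (2), each sample moves in the plane spanned by $\theta_0$ and the dual vector. For $\omega=(G_0,Z)$, this planar problem has value

$$\varphi(m,a,v;\omega):=\inf_{\substack{\Delta\in\mathbb R^2\\ u\in\partial L(Z-\sigma\Delta_0)}}\Big\{\|\Delta\|^p-u\big[m(G_0+\Delta_0)+v+a\Delta_1\big]\Big\}.\tag{4}$$

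The function $\varphi$ is concave and upper semicontinuous in $(m,a,v)$ and vanishes at the origin. It is even in $a$, hence nonincreasing in $a\ge0$.

**Lemma 3.1** (Dual formulation). Under Assumption 1.1, there is a constant $K$ such that, w.p.a. 1,

$$d^{p/2}R_n=\max_{|m|\le K,\ \|\zeta\|\le K}\ \frac1n\sum_{i=1}^n\varphi(m,\|\zeta\|,g_i^\top\zeta;\omega_i).$$

The objective is at most $d^{p/2}R_n$ at every $(m,\zeta)\in\mathbb R\times\mathbb R^{d-1}$.

**Example 3.2** (Least absolute deviations). For $L(u)=|u|$ and $p=2$,

$$\varphi=\min_{u=\pm1}\Big\{\Big(\frac m2-\frac{uZ}\sigma\Big)_+^2-u(mG_0+v)\Big\}-\frac{a^2+m^2}4 .$$

### 3.2 Squared Loss

For deterministic perturbations of $A$, the next formula is the theorem of Waldén, Karlson and Sun [16]. The lemma adds that splitting the mass of a sample, which (2) allows, saves nothing.

**Lemma 3.3** (The profile is a backward error). Let $L(u)=u^2$ and $p=2$. For any $A$, any $z$ and any $\theta_0\ne0$, the infimum in (2) is attained, and

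$$nR_n=\frac{\|z\|^2}{\|\theta_0\|^2}+\min\Big\{0,\ \lambda_{\min}\Big(AA^\top-\frac{zz^\top}{\|\theta_0\|^2}\Big)\Big\}.\tag{5}$$

## 4 High-Dimensional Coverage Analysis

### 4.1 The Critical Radius

**Theorem 4.1** (Limit of the profile). Under Assumption 1.1, $n^{p/2}R_n$ converges in probability to the finite number

$$\varepsilon^\sharp:=\rho^{-p/2}\sup_{m\in\mathbb R,\ a>0}\ \inf_{\tau>0}\ \Big\{\frac{\rho a\tau}{2}+\mathbb E\sup_v\Big[\varphi(m,a,v;\omega)-\frac{\tau(v-aG)^2}{2a}\Big]\Big\}.\tag{6}$$

If $L$ is almost surely differentiable at $Z$ and $\mathbb EL'(Z)^2>0$, then $\varepsilon^\sharp>0$.

The objective in (6) is concave in $(m,a)$ and convex in $\tau$. The radius $\varepsilon_0/n^{p/2}$ covers $\theta_0$ w.p.a. 1 if $\varepsilon_0>\varepsilon^\sharp$. It fails to do so w.p.a. 1 if $\varepsilon_0<\varepsilon^\sharp$.

### 4.2 A Wilks Theorem for the Squared Loss

In this subsection, $L(u)=u^2$ and $p=2$. For the next theorem we drop Assumption 1.1. The $x_i$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and we condition on the noise. The dimension $d$, the matrix $\Sigma$ and the nonzero vectors $\theta_0,z$ may depend on $n$ in any way. With $s_j$ the eigenvalues of $\Sigma$, define

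$$\lambda:=\frac{\|z\|^2}{n\|\theta_0\|^2},\qquad T:=\frac{nR_n}{\lambda},\qquad w_j:=\frac{s_j}{s_j+\lambda},\qquad D_1:=\sum_jw_j,\qquad D_2:=\sum_jw_j^2 .$$

By (5), $T\le n$. The fixed-dimensional theory approximates $T$ by the weighted chi-square variable

$$T_{\rm cl}:=x^\top(\Sigma+\lambda I)^{-1}x,\qquad x\sim\mathcal N(0,\Sigma),$$

which has mean $D_1$ and variance $2D_2$.

**Theorem 4.2** (Dimension-free Wilks theorem).

(i) Let $W$ be a Wishart matrix with scale $\Sigma$ and $n-1$ degrees of freedom, independent of $x$. For every $t<n$,
$$\Pr(T>t)=\Pr\Big(x^\top\Big(\frac{W}{n-t}+\lambda I\Big)^{-1}x>t\Big).$$

(ii) If $\limsup_n D_1/n<1$, then
$$\sup_{t\in\mathbb R}\Big|\Pr(T\le t)-\Pr\Big(D_1+\sqrt{1-D_2/n}\;(T_{\rm cl}-D_1)\le t\Big)\Big|\longrightarrow0 .$$

(iii) In all cases, $T/n-\min\{D_1/n,1\}\to0$ in probability.

The matrix $W/n$ need not be close to $\Sigma$. However, near $t=D_1$, dividing by $n-t$ in (i) cancels the bias caused by the spread of its eigenvalues. The quantities $D_1$, $D_2$ and $1-D_2/n$ are familiar from the risk of ridge regression [5, 7].

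**Remark 4.3** (Coverage). Under the condition of (ii), every threshold $t\ge D_1$ satisfies $\Pr(T\le t)\ge\Pr(T_{\rm cl}\le t)-o(1)$. The classical rule is therefore conservative. If moreover $D_2/n\to\vartheta>0$, a nominal level $\Pr(G\le q)$ yields limiting coverage $\Pr(G\le q/\sqrt{1-\vartheta})$. Here $\lambda$ is evaluated at $\theta_0$, as it is when testing a hypothesized parameter.

Now return to Assumption 1.1, with centered noise of variance $\sigma_Z^2>0$. Let $r:=\sigma^2/(\sigma^2+\sigma_Z^2)$ be the explained fraction of the variance. Then $w_j\to r$, and (iii) gives

$$\varepsilon^\sharp=(1-r)\min\Big\{1,\frac1{\rho r}\Big\}.\tag{7}$$

Thus $\varepsilon^\sharp=\varepsilon^{\rm cl}$ for all $\rho\le1/r$, a range that extends into the over-parametrized regime. For larger $\rho$, the cheapest option is to move the features until $\theta_0$ fits the data exactly.

**Remark 4.4** (Unknown covariance). The classical rule must use the population covariance. In the setting of (7), substituting $A^\top A/n$ for $\Sigma$ makes its coverage tend to zero; see the end of the proof of Proposition 4.5. There is an exact alternative. Given the eigenvalues of $AA^\top$, its eigenvectors are Haar distributed. The conditional law of $R_n$ is therefore obtained by rotating $z$ uniformly at random in (5). Its quantiles are valid for every $n$, $d$ and $\Sigma$.

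**Proposition 4.5** (Gaussian features are least favorable). In the setting of (7), replace the Gaussian features by any i.i.d. vectors with $\mathbb Ex_ix_i^\top=I/d$. Then $nR_n\le\varepsilon^\sharp+o_P(1)$. Equality holds if the entries of $\sqrt d\,A$ are i.i.d. from a fixed centered law with unit variance.

The equality case includes standardized Bernoulli and Poisson features.

### 4.3 Other Losses

**Theorem 4.6** (Undercoverage). Let Assumption 1.1 hold with $p=2$, and let $L$ be non-quadratic.

(i) Suppose $L'$ is $M$-Lipschitz and $s^2:=\mathbb EL'(Z)^2/M^2>0$. If $\rho<1+s^2/\sigma^2$, then
$$\varepsilon^\sharp>\frac{s^2}{s^2+\sigma^2}.$$
In particular, $\varepsilon^\sharp>\varepsilon^{\rm cl}$ if $L''(Z)=M$ almost surely.

(ii) Suppose $L$ is even and $C^2$, and $L''$ attains its maximum. For every $\rho$, there are $\sigma>0$ and a symmetric noise law on at most three points for which $\varepsilon^\sharp>\varepsilon^{\rm cl}$.

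Every fixed quantile of (3) tends to $\varepsilon^{\rm cl}$ as $d\to\infty$. Hence, whenever $\varepsilon^\sharp>\varepsilon^{\rm cl}$, the classical rule has limiting coverage zero at every nominal level below one.

**Example 4.7** (Huber loss). Let the noise be centered, nondegenerate and supported strictly inside the quadratic zone of the Huber loss. The classical law (3) is then the same as for least squares. For every $\rho<1/r$, the classical rule is conservative for least squares, yet has limiting coverage zero for the Huber loss.

## 5 Comparison with the Tuned Radius

We remain in the setting of (7). The DRE then minimizes $\|y-A\theta\|+\sqrt{\varepsilon_0}\|\theta\|$ [2]. Its solutions are Pareto optimal for these two norms, so they lie on the ridge path $\theta_\gamma=A^\top(AA^\top+\gamma I)^{-1}y$, including its endpoints. Conversely, the first-order condition shows that $\theta_\gamma$ is a DRE when $\varepsilon_0$ equals

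$$e_n(\gamma):=\frac{\|\theta_\gamma\|^2}{\|(AA^\top+\gamma I)^{-1}y\|^2}.$$

The limiting error along the path is minimized at $\gamma^\star=\sigma_Z^2/\sigma^2$ [6, 7]. We therefore call $e_n(\gamma^\star)$ the *tuned radius*.

**Corollary 5.1** (Coverage of the tuned radius). The tuned radius converges in probability to the unique root $\varepsilon^\star\in(0,1)$ of $\varepsilon=\rho(1-\varepsilon)(\varepsilon+\gamma^\star)$. The probability that it covers $\theta_0$ tends to

$$1\quad\text{if }\rho>\frac1{1+r},\qquad\qquad 0\quad\text{if }\rho<\frac1{1+r}.$$

In particular, coverage fails for all $\rho\le1/2$ and holds for all $\rho\ge1$, whatever the signal-to-noise ratio.

The experiments in [1] use $\rho=0.8$, $\sigma^2=1$ and $\sigma_Z^2=0.1$. For these values our formulas give $\varepsilon^\sharp\approx0.091$ and $\varepsilon^\star\approx0.186$, so the tuned set covers $\theta_0$. It would cease to do so below $\rho\approx0.524$. At $\rho=0.8$, the classical 95% rule has limiting coverage of about 99.8%.

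## 6 Conclusion and Future Work

We have determined how large a Wasserstein ambiguity set must be, in high dimensions, to contain a distribution under which the true parameter is optimal. Three questions remain open.

1. *The critical window.* When $D_1/n\to1$, Theorem 4.2 gives the exact law and the first-order limit, but no limit law for the fluctuations.
2. *Fluctuations for other losses.* Calibration at a prescribed level requires a second-order refinement of Theorem 4.1.
3. *Other transportation costs.* Our planar reduction uses the Euclidean norm. It does not cover the $\ell_\infty$ cost associated with the square-root LASSO.

## A Proofs for Section 2

**Proof of Lemma 2.2.** (i) The map $V\mapsto\mathbb Ef(V)$ is upper semicontinuous on $L^2$ by Fatou's lemma. Being concave, it is also weakly upper semicontinuous. Since balls are weakly compact, the nondecreasing concave function
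$$s\mapsto\sup\{\mathbb Ef(V):\|V-bG\|_2^2\le s\}$$
is upper semicontinuous. By the Fenchel–Moreau theorem, it equals
$$\inf_{\tau>0}\Big\{\tau s+\sup_V\mathbb E\big[f(V)-\tau(V-bG)^2\big]\Big\}.$$
The upper bound on $f$ makes the pointwise maximizer square integrable whenever the pointwise maximum is integrable. The supremum can therefore be moved inside the expectation. Take $s=\rho b^2$ and rescale $\tau$.

(ii) Let $F_n(v)=n^{-1}\sum_if(v_i;\omega_i)$, and let $\Gamma$ have rows $g_i^\top$. Let $\mathbf g\in\mathbb R^n$ and $\mathbf h\in\mathbb R^k$ be independent standard Gaussian vectors. For a large constant $K$, the ball $\mathcal B$ of radius $K\sqrt n$ contains, w.p.a. 1, the set $\{\Gamma\zeta:\|\zeta\|\le a\}$ and all the sets
$$\mathcal B_b:=\{v:\|v-b\mathbf g\|\le b\|\mathbf h\|\},\qquad 0\le b\le a.$$
W.p.a. 1, the concave function $F_n$ is bounded in absolute value by a constant on $2\mathcal B$. It is then $C/\sqrt n$-Lipschitz on $\mathcal B$.

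We claim that $\max_{\mathcal B_b}F_n\to\mathcal M_f(b)$ in probability. For $b=0$, this is the law of large numbers. For $b>0$ and any feasible $V$, the vector $(V(\omega_i,\mathbf g_i))_i$ lies within $o_P(\sqrt n)$ of $\mathcal B_b$, which gives the lower bound. The upper bound follows from (i) and
$$\max_{\mathcal B_b}F_n\le\frac{\tau b\|\mathbf h\|^2}{2n}+\frac1n\sum_i\sup_v\Big[f(v;\omega_i)-\frac{\tau(v-b\mathbf g_i)^2}{2b}\Big].$$
Since $\mathcal B_b=b\mathcal B_1$, the Lipschitz bound makes the convergence uniform in $b\le a$.

Fix a level $\ell$, and condition on the $\omega_i$. The set $\mathcal C=\{v\in\mathcal B:F_n(v)\ge\ell\}$ is compact and convex. If it is nonempty, apply Fact 2.1 on $\|\zeta\|\le a$ and $\|u\|\le1$, with $\Psi=-\max_{v\in\mathcal C}u^\top v$. This gives
$$\mathrm{PO}=\min_{\|\zeta\|\le a}\operatorname{dist}(\Gamma\zeta,\mathcal C),\qquad \mathrm{AO}=\min_{0\le b\le a}\operatorname{dist}(\mathcal B_b,\mathcal C).$$
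If $\mathcal C$ is empty, read both as $+\infty$.

If $\ell<\sup_{b\le a}\mathcal M_f(b)$, then $\mathrm{AO}=0$ w.p.a. 1. Hence $\mathrm{PO}\le1$ and $\max_\zeta F_n(\Gamma\zeta)\ge\ell-C/\sqrt n$ w.p.a. 1. If $\ell>\sup_{b\le a}\mathcal M_f(b)$, then $\mathrm{AO}\ge c\sqrt n$ w.p.a. 1. Hence $\mathrm{PO}>0$ and $\max_\zeta F_n(\Gamma\zeta)<\ell$ w.p.a. 1. ∎

## B Proofs for Section 3

Convexity and the growth bound on $L$ imply

$$|u|\le C(1+|t|^{p-1})\qquad\text{for all }u\in\partial L(t).\tag{8}$$

Since $2(p-1)\le p$, subgradients evaluated at an $L^p$ random variable are square integrable.

**Proof of Lemma 3.1.** Put $\tilde x_i=\sqrt d\,x_i$. A *plan* assigns to each sample a random displacement $\Delta_i\in\mathbb R^d$ with finite $p$th moment and a random subgradient $U_i\in\partial L(z_i-\sigma\Delta_{0i})$. Its cost and moment are
$$\frac1n\sum_i\mathbb E\|\Delta_i\|^p\qquad\text{and}\qquad\frac1n\sum_i\mathbb E[(\tilde x_i+\Delta_i)U_i],$$
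where the data are held fixed. Let $h(e)$ be the infimum of the cost over plans with moment $e$. Plans can be mixed, so $h$ is convex.

The subdifferential of a finite expectation of convex functions consists of the expectations of measurable subgradient selections [11]. Hence $d^{p/2}R_n=h(0)$.

We show that, w.p.a. 1, $h\le C$ on a ball of radius $c$ about zero. Consider the two plans that move only the first coordinate and make the residuals $y_i/2$ and $2y_i$, respectively. Use a fixed subgradient selection in both. Since $tu\ge L(t)$ for $u\in\partial L(t)$, the first coordinates of their moments are, respectively,
$$\text{at least }\ \frac1{n\sigma}\sum_iL(y_i/2)\qquad\text{and at most }\ -\frac1{2n\sigma}\sum_iL(2y_i).$$
The variable $Y$ has full support, so these bounds are at least $c$ and at most $-c$ w.p.a. 1. By the law of large numbers, (8) and $\|A\|_{\rm op}\le C$, w.p.a. 1 both plans also have bounded cost, bounded moment, and $\mu:=n^{-1}\sum_i\mathbb E|U_i|\ge c$.

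Given $\|e\|\le c$, choose a mixture of the two plans whose moment $e'$ has the same first coordinate as $e$. Add the displacement $\operatorname{sign}(U_i)(e-e')/\mu$. This leaves the residuals unchanged and produces the moment $e$ at bounded cost.

Since $h\ge0$, it follows that $h$ has a subgradient $(m,\zeta)$ at zero, of norm at most $K:=C/c$. For any $(m,\zeta)$,
$$h(0)\ge\inf_e\{h(e)-(m,\zeta)^\top e\},$$
with equality at a subgradient. The right side separates over samples. The part of $\Delta_i$ orthogonal to the first axis may be taken parallel to $\zeta$, which yields (4). ∎

**Proof of Lemma 3.3.** Consider a feasible transport plan with random displacements $\delta_i$ of the $x_i$. Let $\mathcal H$ be the Hilbert space of square integrable random $n$-vectors. Regard the matrix $\Delta$ with rows $\delta_i^\top$ as an operator from $\mathbb R^d$ to $\mathcal H$. The total cost is $\sum_i\mathbb E\|\delta_i\|^2=\|\Delta\|_{\rm HS}^2$.

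Let $\hat t$ be the new residual $z-\Delta\theta_0$, normalized in $\mathcal H$, with $\hat t=0$ if this residual vanishes. Set $e=\mathbb E\hat t$, so that $\|e\|\le1$. The normal equations give $\Delta^*\hat t=-A^\top e$. If $\Pi$ is the projection onto $\hat t^\perp$, then $\Pi\Delta\theta_0=\Pi z$. Therefore
$$\|\Delta\|_{\rm HS}^2=\|\Delta^*\hat t\|^2+\|\Pi\Delta\|_{\rm HS}^2\ \ge\ \|A^\top e\|^2+\frac{\|z\|^2-(e^\top z)^2}{\|\theta_0\|^2}.$$
The minimum of the right side over $\|e\|\le1$ is (5). It is attained at $e=0$ or at a unit vector. For such an $e$, the deterministic perturbation
$$\Delta=-ee^\top A+(I-ee^\top)\,z\theta_0^\top/\|\theta_0\|^2$$
has exactly this cost. Its residual is $(e^\top y)e$, and $(A+\Delta)^\top e=0$, so it is feasible. ∎

## C Proofs for Section 4

### Proof of Theorem 4.1

Let $\Phi(m,a):=\mathcal M_{\varphi(m,a,\cdot)}(a)$ and $\Phi^*:=\sup_{m,\,a\ge0}\Phi(m,a)$. We first prove that $d^{p/2}R_n\to\Phi^*$.

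**Step 1: Bounds on $\varphi$.** Choosing $\Delta=0$ and $u_0\in\partial L(Z)$ gives $\varphi\le|u_0|(|mG_0|+|v|)$. Since $u_0\in L^2$, this is the upper bound required in Lemma 2.2. By (8) and Young's inequality, there is $a_0>0$ such that

$$\varphi(0,a,v)\ge-C(1+|Z|^p+v^2)\qquad\text{for }0\le a\le a_0.\tag{9}$$

**Step 2: Lower bound.** Take $(m,a,V)$ with $\|V-aG\|_2\le\sqrt\rho\,a$ and $\mathbb E\varphi(m,a,V)>-\infty$. For $\eta\in(0,1)$, concavity gives
$$\varphi(\eta m,\eta a,v)\ge\eta\,\varphi(m,a,V)+(1-\eta)\,\varphi\Big(0,0,\frac{v-\eta V}{1-\eta}\Big).$$
Take conditional expectations given $\omega$ and use (9). This shows that $f=\varphi(\eta m,\eta a,\cdot)$ satisfies the hypotheses of Lemma 2.2(ii).

By Lemma 3.1 and the monotonicity of $\varphi$ in its second argument,
$$d^{p/2}R_n\ \ge\ \max_{\|\zeta\|\le\eta a}\frac1n\sum_if(g_i^\top\zeta;\omega_i)\ \ge\ \mathbb Ef(\eta V)-o_P(1)\ \ge\ \eta\,\mathbb E\varphi(m,a,V)-o_P(1).$$
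Let $\eta\uparrow1$ and optimize over $(m,a,V)$. Since $d^{p/2}R_n=h(0)\le C$ w.p.a. 1, this also proves $\Phi^*<\infty$.

**Step 3: Upper bound.** Define $\varphi_N$ by restricting (4) to $\|\Delta\|\le N$, so that $\varphi_N\downarrow\varphi$. This function is concave in $(m,a,v)$ and nonincreasing in $a\ge0$. By (8), it satisfies both bounds of Lemma 2.2. It is also Lipschitz in $(m,a)$, with an integrable constant that does not depend on $v$.

Apply Lemma 3.1, and then Lemma 2.2(ii) on a finite net of pairs $(m,a)$. We obtain
$$d^{p/2}R_n\le\max_{(m,a,V)\in\mathcal K}\mathbb E\varphi_N(m,a,V)+o_P(1),$$
where $\mathcal K=\{|m|\le K,\ 0\le a\le K,\ \|V-aG\|_2\le\sqrt\rho\,a\}$.

The set $\mathcal K$ is weakly compact, and each functional $\mathbb E\varphi_N$ is weakly upper semicontinuous. Take a weak cluster point of the maximizers as $N\to\infty$. At that point, every fixed $\mathbb E\varphi_{N'}$ is at least $\lim_N\max_{\mathcal K}\mathbb E\varphi_N$. By monotone convergence, this limit is at most $\Phi^*$.

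**Step 4: Scalar form and positivity.** The function $\Phi$ is concave, and $\Phi(0,a_0)>-\infty$ by (9). Restricting to $a>0$ therefore leaves its supremum unchanged. Lemma 2.2(i) and $d/n\to\rho$ now give (6).

For positivity, put $w=G-\sqrt\rho\,L'(Z)/\|L'(Z)\|_2$, so that $V=aw$ is feasible. As $a\downarrow0$,
$$\frac{\varphi(0,a,aw)}a=\inf_{\Delta,u}\Big\{\frac{\|\Delta\|^p}{a}-u(w+\Delta_1)\Big\}\ \uparrow\ -L'(Z)\,w.$$
Indeed, (8) forces near-minimizers to satisfy $\Delta\to0$, and then $u\to L'(Z)$. By (9) and monotone convergence, the expectation tends to $\sqrt\rho\,\|L'(Z)\|_2>0$. ∎

### Proof of Theorem 4.2

**Step 1: The exact law.** For $t<n$, set $\gamma=\lambda(n-t)$ and $B=\gamma(AA^\top+\gamma I)^{-1}$. By (5), $T>t$ if and only if $AA^\top+\gamma I\succ zz^\top/\|\theta_0\|^2$. This gives the deterministic equivalence

$$T>t\iff S:=n\Big(1-\frac{z^\top Bz}{\|z\|^2}\Big)>t.\tag{10}$$

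By rotational invariance, take $z$ along the first axis. With $W=\sum_{i\ge2}x_ix_i^\top$, the Schur complement formula gives

$$1-B_{11}=\frac q{1+q},\qquad q=x_1^\top(W+\gamma I)^{-1}x_1.\tag{11}$$

Thus $S>t$ if and only if $(n-t)q>t$, which proves (i).

For (ii), it suffices to argue along subsequences. We may assume that $D_1/n$ converges to a limit below one, that $D_2/n\to\vartheta$, and that the decreasingly ordered weights $w_j/\sqrt{D_2}$ converge to numbers $a_j$. Then $(T_{\rm cl}-D_1)/\sqrt{D_2}$ converges in law to
$$\Xi=\sum_{j\ge1}a_j(\xi_j^2-1)+\Big(2-2\sum_ja_j^2\Big)^{1/2}\xi_0,$$
where the $\xi_j$ are independent standard normals. This law has no atoms. By Pólya's theorem, it is enough to show, for each fixed $\nu$ and $t=D_1+\nu\sqrt{D_2}$, that

$$\Pr(S>t)\to\Pr(\sqrt{1-\vartheta}\;\Xi>\nu).\tag{12}$$

Note that $cn\le n-t\le Cn$ for large $n$.

**Step 2: Removing one column.** We use the leave-one-out method of random matrix theory, keeping track of errors relative to $D_2$. Write $AA^\top=\sum_js_jg_jg_j^\top$, where the $g_j$ are now independent $\mathcal N(0,I_n)$ vectors. Let $B_j$ be $B$ with the $j$th term omitted, so that $0\prec B\preceq B_j\preceq I$. Define
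$$b=\operatorname{tr}B,\qquad\bar b=\mathbb Eb,\qquad\beta=\bar b/n,\qquad q_j=g_j^\top B_jg_j,\qquad f_j(q)=\frac{s_jq}{\gamma+s_jq}.$$
Then $f_j(n-t)=w_j$, and $f_j(q)/w_j$ lies between $1$ and $q/(n-t)$. The Sherman–Morrison formula gives

$$B_j-B=\frac{f_j(q_j)}{q_j}B_jg_jg_j^\top B_j,\qquad n-b=\sum_jf_j(q_j),\qquad b-\operatorname{tr}B^2=\sum_j\eta_j\big(1-f_j(q_j)\big),\tag{13}$$

where $\eta_j:=\operatorname{tr}(B_j-B)=\|B_j-B\|_F$. We have $\eta_j\le f_j(q_j)\le1$ and $q_j\le\|g_j\|^2$. Hence every fixed moment of $\eta_j/w_j$ is bounded, uniformly in $j$ and $n$.

The Efron–Stein inequality states that $\operatorname{Var}F\le\sum_j\mathbb E(F-F_j)^2$ whenever $F_j$ does not depend on $g_j$. Since $\mathbb EB=\beta I$, it gives

$$\operatorname{Var}b\le CD_2,\qquad\mathbb E\|B-\beta I\|_F^2\le CD_2.\tag{14}$$

Given $B_j$, the variable $q_j$ has mean $\operatorname{tr}B_j$ and variance at most $2n$. Consequently,

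$$0\le\mathbb Eq_j-\bar b\le\min\{1,Cw_j\},\qquad\mathbb E(q_j-\bar b)^2\le Cn.\tag{15}$$

**Step 3: The mean of $S$.** By (13) and Jensen's inequality, $n-\bar b\le\sum_jf_j(\bar b+1)$. The right side is at most $D_1$ if $\bar b+1\le n-t$. Hence $\bar b\ge\min\{n-t-1,\ n-D_1\}\ge cn$.

A direct calculation gives, for $q\ge0$ and $q_0>0$,

$$|f_j(q)-f_j(q_0)-f_j'(q_0)(q-q_0)|\le f_j(q_0)^2\frac{(q-q_0)^2}{q_0^2},\qquad f_j'(q_0)\le\frac{f_j(q_0)}{q_0}.\tag{16}$$

Take $q_0=\bar b$ and use (13) and (15). This yields $n-\bar b=\sum_jf_j(\bar b)+O(D_2/n)$. Writing $\bar b=(1+\delta)(n-t)$, we can restate it as
$$\nu\sqrt{D_2}=\delta(n-t)+\sum_j\big[f_j(\bar b)-w_j\big]+O(D_2/n).$$
The first two terms on the right have the same sign, so $\delta=O(\sqrt{D_2}/n)$. By (16) with $q_0=n-t$, the sum equals $\delta(D_1-D_2)+O(D_2\delta^2)$. Therefore $\nu\sqrt{D_2}=\delta(n-D_2)+O(D_2/n)$.

Now $\mathbb ES-t=n-\bar b-t=-\delta(n-t)$, and $D_2/n=o(\sqrt{D_2})$. It follows that

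$$\frac{\mathbb ES-t}{\beta\sqrt{D_2}}\to-\frac{\nu}{1-\vartheta}.\tag{17}$$

We have also shown that $q_j/\bar b\to1$ and $f_j(q_j)/w_j\to1$ in $L^2$, uniformly in $j$.

**Step 4: Fluctuations when $\vartheta=0$.** Let $S_j=n(1-(B_j)_{11})$. By (13),
$$S-S_j=\frac{nf_j(q_j)}{q_j}(B_jg_j)_1^2=\eta_j\,\frac{n(B_jg_j)_1^2}{\|B_jg_j\|^2}.$$
Rotational invariance and (14) give
$$\mathbb E\big[(B_jg_j)_1-\beta g_{j1}\big]^2=\frac1n\mathbb E\|B_j-\beta I\|_F^2\le\frac{CD_2}{n}\to0.$$
The first expression for $S-S_j$ thus shows that $(S-S_j)/w_j-\beta g_{j1}^2\to0$ in probability, uniformly in $j$. The direction of $B_jg_j$ is uniform on the sphere, so the second expression bounds the fourth moment of $(S-S_j)/w_j$. The convergence therefore holds in $L^2$, uniformly in $j$.

Efron–Stein now gives $\operatorname{Var}(S-\beta\sum_jw_jg_{j1}^2)=o(D_2)$. Hence $(S-\mathbb ES)/(\beta\sqrt{D_2})$ converges in law to $\Xi$. With (17), this proves (12).

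**Step 5: Fluctuations when $\vartheta>0$.** Now $\Xi\sim\mathcal N(0,2)$. Given $B_j$, the variable $\|B_jg_j\|^2$ has mean $\operatorname{tr}B_j^2$ and variance at most $2n$. Together with Step 3 and the moment bound on $\eta_j/w_j$, this shows that
$$\frac{\eta_j}{w_j}-\frac{\operatorname{tr}B_j^2}{\bar b}\to0\quad\text{in }L^2,\text{ uniformly in }j.$$
Efron–Stein with $F_j=\operatorname{tr}B_j-w_j\operatorname{tr}B_j^2/\bar b$ then gives $\operatorname{Var}b=o(n)$.

Since $|\operatorname{tr}B_j^2-\operatorname{tr}B^2|\le2$, the last identity in (13) becomes
$$\bar b-\operatorname{tr}B^2=\frac{\operatorname{tr}B^2}{\bar b}(D_1-D_2)+o_P(n).$$
Using $\bar b=n-D_1+o(n)$, we obtain $\operatorname{tr}B^2=\bar b^2/(n-D_2)+o_P(n)$. The eigenvalues $b_i\in(0,1]$ of $B$ therefore satisfy
$$\sum_i(b_i-b/n)^2=\frac{\beta^2D_2}{1-\vartheta}+o_P(n).$$
Given these eigenvalues, $S-(n-b)$ is distributed as $-n\sum_i(b_i-b/n)\xi_i^2/\sum_i\xi_i^2$. By Lyapunov's central limit theorem, $(S-\mathbb ES)/(\beta\sqrt{D_2})$ converges in law to $\Xi/\sqrt{1-\vartheta}$. With (17), this proves (12) and completes (ii).

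**Step 6: Proof of (iii).** Pass to a subsequence on which $D_1/n$ converges in $[0,\infty]$. If the limit is below one, apply (ii) and $\operatorname{Var}T_{\rm cl}\le2n$. Otherwise, fix $\eta\in(0,1)$ and scale $A$ down, keeping $z$ and $\theta_0$ fixed, until $D_1=\eta n$. By (5), this cannot increase $T$. Hence $\eta-o_P(1)\le T/n\le1$, and we let $\eta\uparrow1$. ∎

### Proof of Proposition 4.5

We have $n\lambda\to\sigma_Z^2/(\rho\sigma^2)$ in probability, and $T\le n$. It therefore suffices to compare $T/n$ with $\min\{\rho r,1\}$.

Fix $\tau\in(0,1)$. Set $\gamma=(1-\tau)\sigma_Z^2/(\rho\sigma^2)$ and $H=AA^\top(AA^\top+\gamma I)^{-1}$. In operator norm, $H$ is Lipschitz in $\log\gamma$. By (10), $T>n\tau$ if and only if $z^\top Hz/\|z\|^2>\tau+o_P(1)$.

The noise is centered and independent of $H$, and $\|H\|_{\rm op}\le1$. Truncating the noise and computing a variance gives $z^\top Hz/\|z\|^2=n^{-1}\operatorname{tr}H+o_P(1)$. Removing a row of $A$ decreases $\operatorname{tr}H$ by at most one. By Efron–Stein, $n^{-1}\operatorname{tr}H=\pi_n+o_P(1)$, where $\pi_n=\mathbb EH_{11}$.

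Following the leverage argument of Mourtada [10], apply Jensen's inequality to (11):
$$\frac{\pi_n}{1-\pi_n}\le\mathbb Eq=\frac1d\,\mathbb E\operatorname{tr}(W+\gamma I)^{-1}\le\frac{d-n\pi_n+1}{d\gamma}.$$
Every limit point $\pi$ of $\pi_n$ therefore satisfies

$$\Lambda_\gamma(\pi):=\frac{\gamma\pi}{1-\pi}+\frac\pi\rho\le1.\tag{18}$$

The function $\Lambda_\gamma$ is strictly increasing, and $\Lambda_\gamma(\tau)=\tau/(\rho r)$. If $\tau>\rho r$, then $\pi<\tau$, so $T\le n\tau$ w.p.a. 1.

For i.i.d. entries, the Marchenko–Pastur law [8] gives equality in (18) for every $\gamma>0$. Then $\tau<\rho r$ implies $\pi>\tau$, so $T>n\tau$ w.p.a. 1. This proves the proposition.

Finally, consider the plug-in rule of Remark 4.4. Its weights are the nonzero eigenvalues of $H$ at $\gamma=n\lambda$. Its threshold divided by $n$ thus converges to the root $\pi<1$ of $\Lambda_\gamma(\pi)=1$, with $\gamma=(1-r)/(\rho r)$. Since $1>\gamma\pi+\pi/\rho=\pi/(\rho r)$, this root is strictly below $\min\{\rho r,1\}=\lim T/n$. ∎

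### Proof of Theorem 4.6

Multiplying $L$ by a constant changes neither $R_n$ nor $\varepsilon^{\rm cl}$, so take $M=1$. In (ii), $M$ denotes $\max L''$. Write $\psi=L'$.

**Step 1: A dual certificate.** In this proof, let $r=\sigma^2/(\sigma^2+s^2)$, so that the hypothesis of (i) reads $\rho r<1$. Set $\kappa=\rho r^2$ and
$$U=(1-\kappa)\psi(Z)+s\sqrt{\kappa(1-\kappa)}\,G,\qquad a=\frac{2\sqrt\rho\,(1-r)}{s\sqrt{1-\kappa}},\qquad V=aG-\sqrt\rho\,a\,\frac{U}{\|U\|_2}.$$
Then $\|V-aG\|_2=\sqrt\rho\,a$. By the proof of Theorem 4.1, $\rho\,\varepsilon^\sharp\ge\mathbb E\varphi(0,a,V)$. Minimizing over $\Delta_1$ in (4) gives
$$\varphi(0,a,V)=\inf_t\Big\{\frac{(t-Z)^2}{\sigma^2}-V\psi(t)-\frac{a^2}4\psi(t)^2\Big\}.$$
Direct substitution shows that
$$\mathbb EU^2=s^2(1-\kappa),\qquad\mathbb E(U-\psi(Z))^2=\kappa s^2,\qquad\mathbb E[VU]=-2\rho(1-r)^2,$$
$$V=\frac{2(U-\psi(Z))}{\sigma^2}-\frac{a^2U}2,\qquad k:=1-\frac{\sigma^2a^2}4=\frac{1-\rho r}{1-\kappa}>0.$$
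Thus the quadratic $P(u)=(u-\psi(Z))^2/\sigma^2-Vu-a^2u^2/4$ satisfies
$$P(u)=P(U)+\frac{k(u-U)^2}{\sigma^2},\qquad\mathbb EP(U)=\rho(1-r).$$
It follows that

$$\varepsilon^\sharp\ge1-r+\frac{\mathbb EJ(Z,U)}{\rho\sigma^2},\qquad J(z,u):=\inf_t\big\{(t-z)^2-(\psi(t)-\psi(z))^2+k(\psi(t)-u)^2\big\}.\tag{19}$$

**Step 2: Proof of (i).** The function $\psi$ is nondecreasing and 1-Lipschitz, so $J\ge0$. The expression defining $J$ tends to infinity with $|t|$, so its infimum is attained. Therefore $J(z,u)=0$ forces $\psi$ to have slope one between $z$ and $z+u-\psi(z)$.

Given $Z$, the variable $U$ has full support. If $\mathbb EJ(Z,U)=0$, then $\psi$ has slope one everywhere, and $L$ is quadratic. This contradiction proves (i).

**Step 3: Proof of (ii).** Fix $0<r<\min\{1,1/\rho\}$. For each noise law below, take $\sigma^2=s^2r/(1-r)$.

If $L''(z_0)=1$ for some $z_0>0$, let $Z=\pm z_0$ with equal probabilities and apply (i).

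Otherwise, $L''=1$ only at zero. Let $Z=0$ with probability $1-\eta$, and $Z=\pm1$ with probability $\eta/2$ each. Then $s^2=\eta\psi(1)^2>0$. As $\eta\downarrow0$, we have $\mathbb EL''(Z)^2\to1$, so $\varepsilon^{\rm cl}\to1-r$. Given $Z=1$, we also have $U\to(1-\kappa)\psi(1)$. The function $\sqrt{J(1,\cdot)}$ is Lipschitz, so (19), symmetry and Fatou's lemma give
$$\liminf_{\eta\downarrow0}\varepsilon^\sharp\ \ge\ 1-r+\frac{1-r}{\rho r\,\psi(1)^2}\,J\big(1,(1-\kappa)\psi(1)\big).$$
The last term is positive, because $\psi$ has slope one on no interval. Hence $\varepsilon^\sharp>\varepsilon^{\rm cl}$ for small $\eta$. ∎

## D Proofs for Section 5

**Proof of Corollary 5.1.** By rotational invariance, we may take $\theta_0$ uniform on its sphere. Let $F$ be a function such that $F(s)$ and $sF(s)$ are bounded on $[0,\infty)$. Concentration of quadratic forms in $\theta_0$ and $z$ gives
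$$y^\top F(AA^\top)y=\sigma^2\operatorname{tr}\big[F(AA^\top)(AA^\top+\gamma^\star I)\big]+o_P(n).$$
Apply this to $F(s)=s/(s+\gamma^\star)^2$ and $F(s)=1/(s+\gamma^\star)^2$. With $\pi$ the root of $\Lambda_{\gamma^\star}(\pi)=1$, we obtain
$$e_n(\gamma^\star)\ \xrightarrow{P}\ \varepsilon^\star:=\frac{\gamma^\star\pi}{1-\pi}=1-\frac\pi\rho.$$
Eliminating $\pi$ shows that $\varepsilon^\star$ solves $\rho(1-\varepsilon)(1+\gamma^\star/\varepsilon)=1$. The left side is strictly decreasing on $(0,1)$. Since $\gamma^\star=(1-r)/r$, its value at $\varepsilon=1-r$ is $\rho(1+r)$.

If $\rho(1+r)>1$, then $\varepsilon^\star>1-r\ge\varepsilon^\sharp$ by (7). If $\rho(1+r)<1$, then $\rho r<1$, and $\varepsilon^\star<1-r=\varepsilon^\sharp$. The claim follows from $nR_n\to\varepsilon^\sharp$. ∎
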